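# A Tight Doubly Logarithmic Bound on the Number of Events in Semialgebraic Distance-Based Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how the number of events in distance-based formation control must grow with the required accuracy $\varepsilon$. We consider single-integrator agents with piecewise constant inputs and semialgebraic triggering and update rules, whose target is specified only by the desired distances. This class contains the controller of Psomiadis and Tsiotras. We construct minimally rigid graphs of bounded degree, in the plane and in space, such that every distributed protocol in the class needs $\Omega(\log\log(1/\varepsilon))$ events on all sufficiently large graphs of the family. The bound holds for each initial configuration and almost all desired distances, and it counts input updates, messages and memory updates. On these instances, finite-time convergence forces Zeno behavior. A distributed Gauss–Newton protocol with scalar messages attains the bound near every infinitesimally rigid target. In contrast, any rule that keeps the input within a fixed relative error $\sigma<1$ of the gradient law needs $\Omega(\log(1/\varepsilon))$ events.

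## I. Introduction

Event-triggered control saves resources by recomputing an input only when a condition on the state requires it [2], [3]. For formations specified by displacements in a common frame, finitely many events are enough. One pass along a spanning tree tells every robot its destination, and one straight move completes the task.

Formations specified by distances need no common frame, but their equations are nonlinear [4]. In [5], Sun et al. proposed centralized and distributed triggers for the gradient law and proved local exponential convergence. In [1], Psomiadis and Tsiotras proposed a distributed trigger based on relative measurement errors, combined it with collision avoidance, and left the exclusion of Zeno behavior open. Continuous feedback can reach a rigid formation in finite time [6], so one may hope that a better event-triggered design could finish after finitely many events. Zeno obstructions to finite-time convergence are known for particular families of consensus triggers [7], but they do not constrain other designs.

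Two bodies of work in algebraic complexity bear on this question. The first concerns exact solutions. Owen and Power [8] showed that generic 3-connected planar Laman graphs cannot be realized by radicals. Bannister et al. [9] showed that several graph drawings cannot be computed from roots of polynomials of bounded degree, and we borrow their computational model and their use of large prime degrees. The second concerns approximation. Lower bounds of order $\log\log(1/\varepsilon)$ are classical for approximating roots in models without root extraction [10], [11]. They do not cover event-triggered control, because a trigger extracts roots: it finds the exact time at which a polynomial changes sign.

To our knowledge, no lower bound valid for all semialgebraic event-triggered formation controllers was known. Our main contribution is such a bound, of optimal order in $\varepsilon$.

1. On graphs that cannot be realized with roots of degree at most $q$, where $q\ge3$, a controller using such roots has error at least $\exp(-O(C^k))$ after $k$ events, for almost all desired distances (Theorem 1). The controller may be centralized and may use arbitrary fixed real constants.
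2. An explicit family of minimally rigid graphs of bounded degree has this property for any given $q$, once the graphs are large enough (Theorem 2).
3. A distributed implementation of the standard Gauss–Newton method matches the bound locally (Theorem 3).

We also show that the thresholds of [1] and the relative thresholds of [5] require exponentially more events than the optimum. Finally, the trigger of [1] is Zeno for two agents with unequal parameters that start too far apart.

## II. Notation and Preliminaries

Let $G=(V,E)$ be a connected graph with $N$ nodes, $M$ edges and neighbor sets $\mathcal N_i$. The positions $\mathbf x_i\in\mathbb R^{\mathcal D}$, $\mathcal D\in\{2,3\}$, are stacked in $\mathbf x$, and $\boldsymbol\ell\in\mathbb R^M$ lists the squared desired distances. The error vector $\mathbf D(\mathbf x)$ has entries $D_{ij}=\|\mathbf x_i-\mathbf x_j\|^2-\ell_{ij}$. A *realization* of $\boldsymbol\ell$ is a configuration with $\mathbf D=0$, and $\boldsymbol\ell$ is *feasible* if it has one.

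The rigidity matrix is defined by $(\mathbf R(\mathbf x)\mathbf y)_{ij}=(\mathbf x_i-\mathbf x_j)^\top(\mathbf y_i-\mathbf y_j)$, and $\mathbf z=\mathbf R^\top\mathbf D$. For $N\ge\mathcal D$, a configuration is *infinitesimally rigid* if $\mathbf R$ has the largest possible rank, $\mathcal DN-\binom{\mathcal D+1}{2}$. A graph is *minimally rigid* if it has such a configuration and exactly that many edges. A set is *semialgebraic* if it is a finite Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is.

A field $T$ is a *$q$-tower* over a field $K$ if it is reached from $K$ by finitely many extensions of degree at most $q$. The degree over $K$ of any intermediate field then has no prime factor above $q$. If $K'\supset K$, the compositum $K'T$ is a $q$-tower over $K'$.

In a valued field, $a^\circ$ denotes the residue of an element $a$ of nonnegative valuation, and $K^\circ$ denotes the residue field of a subfield $K$. The following lemma is standard.

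**Lemma 1.** *Let $K\subset T$ be subfields of a valued field. Let $\mathbf y$ be a finite tuple in $T$, of nonnegative valuation, whose residues are algebraically independent over $K^\circ$. If $T$ is a $q$-tower over $K(\mathbf y)$, then $T^\circ$ is a $q$-tower over $K^\circ(\mathbf y^\circ)$.*

*Proof.* A nonzero element of $K(\mathbf y)$ can be written as $aP_1(\mathbf y)/P_2(\mathbf y)$, where $a\in K$ and the least valuation of a coefficient of each $P_i$ is zero. By independence, both $P_i(\mathbf y)$ have nonzero residue. Hence $K(\mathbf y)^\circ=K^\circ(\mathbf y^\circ)$. Dividing a linear relation by a coefficient of least valuation gives a nontrivial relation between residues. Passing to residue fields therefore does not increase the degree of any step of the tower. ∎

We use two quantitative results from real algebraic geometry.

**(F1) Quantifier elimination** [15, Thm. 14.16]. Consider a formula with at most three quantifier blocks, of sizes at most $k_1,k_2,k_3\ge1$, and $f\ge1$ free variables. Suppose that it involves $s$ integer polynomials of degree at most $d\ge2$, with coefficients of at most $b$ bits. Put $\kappa=k_1k_2k_3f$. Then it is equivalent to a quantifier-free formula with $(sd)^{O(\kappa)}$ integer polynomials of degree $d^{O(\kappa)}$, whose coefficients have $b\,d^{O(\kappa)}$ bits.

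**(F2) Volume of tubes** [16]. Let $\mathcal B\subset\mathbb R^M$ be bounded, let $P$ be a nonzero real polynomial of degree at most $\Delta\ge1$, and let $0<\rho\le\sqrt M$. The points of $\mathcal B$ within distance $\rho$ of $\{P=0\}$ have volume at most $c_{\mathcal B}\Delta^M\rho$, where $c_{\mathcal B}$ depends only on $\mathcal B$.

## III. Problem Formulation

As in [1], the agents obey $\dot{\mathbf x}_i=\mathbf u_i$, and their inputs are constant between events.

A *root program of degree $q$* is a finite, loop-free program that uses the constants $0$ and $1$, the four arithmetic operations, and sign tests. It may also extract the $j$-th real root of a nonzero polynomial of degree at most $q$ whose coefficients it has computed. Undefined operations return $0$.

A *controller of degree $q$* is such a program $\Phi$, executed once per event:

$$
(\mathbf u^k,h_k,\mathbf m^{k+1})=\Phi(\mathbf x^k,\mathbf m^k,\boldsymbol\ell),\qquad
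\mathbf x^{k+1}=\mathbf x^k+h_k\mathbf u^k,\qquad k\ge1. \tag{1}
$$

Here $\mathbf x^k$ is the configuration at the $k$-th event, $h_k\ge0$ is the holding time, and $\mathbf m^k$ is a real memory vector of fixed dimension. If no further event occurs, $\mathbf u^k$ is held forever and the later terms of (1) are ignored. We write $\mathbf c=(\mathbf x^1,\mathbf m^1)$. The initial memory may contain arbitrary real constants, including all gains, but it is held fixed as $\boldsymbol\ell$ varies.

We now describe the distributed designs of interest. Each agent has finitely many real registers, which include its input and any timers. Between events, timers grow at unit rate and the other registers are constant. The *local data* of an agent are its registers, its own and its neighbors' positions, and the desired distances on its edges.

A *distributed semialgebraic protocol* specifies, for each number of neighbors, a semialgebraic triggering set and a semialgebraic update map. The next event occurs at the infimum of the times at which the local data of some agent lie in its triggering set. That agent applies the update map, which rewrites its registers and may deliver messages to its neighbors' registers. Simultaneous events are processed together or in a fixed order.

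The controller of [1] is of this kind. Its trigger is built from norms and square roots, and the solution of its collision-avoidance quadratic program, applied at events, is a semialgebraic function of local data. Periodic sampling and periodic event triggering with semialgebraic rules also belong to the class.

**Lemma 2.** *For every distributed semialgebraic protocol there is an integer $q\ge3$ such that, on every graph of maximum degree at most seven, the closed loop is a controller of degree $q$.*

*Proof.* Let the graph of a scalar semialgebraic function $f$ be described by the signs of polynomials $P_j(\mathbf y,t)$. Then $f(\mathbf y)$ is a root of some $P_j(\mathbf y,\cdot)$ that is not identically zero, since otherwise all signs would be constant near $t=f(\mathbf y)$. A root program can list these roots and test each one, with the coefficients of the $P_j$ stored in memory.

By the Tarski–Seidenberg theorem, an agent's waiting time is a semialgebraic function of its local data and their rates, on the semialgebraic set where it is finite. Only finitely many waiting-time functions and update maps occur, so one $q$ serves for all of them. Selecting the earliest event and advancing the state require only comparisons and arithmetic. ∎

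Let $\tau(\varepsilon)$ be the least $k$ such that $\|\mathbf D\|\le\varepsilon$ at some time in the $k$-th holding interval, with $\tau(\varepsilon)=\infty$ if there is none. Our objective is to find the slowest possible growth of $\tau(\varepsilon)$ as $\varepsilon\to0$.

Events that only send messages or change memory are counted. Otherwise, the agents could compute for arbitrarily long and then move once. For the controller of [1] on a fixed graph, this count is within a constant factor of the number of control updates.

## IV. Event Complexity of Distance-Based Formation Control

We call $G$ *$q$-hard* in $\mathbb R^{\mathcal D}$ if the following holds for every countable field $K\subset\mathbb R$ and every $\boldsymbol\ell$ algebraically independent over $K$: no realization of $\boldsymbol\ell$ has all its coordinates in a $q$-tower $T\subset\mathbb R$ over $K(\boldsymbol\ell)$.

### A. Lower Bound

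Hardness concerns exact realizations. The next theorem turns it into a limit on the rate of approximation. Its second step follows the principle of root separation bounds, as in [12]. Its first step makes the bound uniform over all real constants in the controller.

**Theorem 1.** *Let $q\ge3$, let $G$ be $q$-hard, and let $\Phi$ be a controller of degree $q$. Let $\mathcal B=[0,L]^M$ for a positive integer $L$. There is a constant $C>1$, depending only on $G$, $\Phi$ and $L$, with the following property. For every $\mathbf c$ and every $0<\mu\le1/2$, all $\boldsymbol\ell\in\mathcal B$ outside a set of volume at most $\mu$ satisfy*

$$
\|\mathbf D(\mathbf x^k+t\mathbf u^k)\|\ \ge\ \mu^{C^k}\qquad\text{for all }k\ge1\text{ and }t\in\mathbb R. \tag{2}
$$

*For these $\boldsymbol\ell$ and all $0<\varepsilon<1$,*

$$
\tau(\varepsilon)\ \ge\ \frac{\log\log(1/\varepsilon)-\log\log(1/\mu)}{\log C}. \tag{3}
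$$

*Proof.* Define

$$
\mathcal E_k(\mathbf c,\boldsymbol\ell)=\min_t\|\mathbf D(\mathbf x^k+t\mathbf u^k)\|^2 .
$$

The function being minimized is a nonnegative polynomial of degree at most four in $t$. It is either constant or minimized at a root of its nonzero derivative. Since $q\ge3$, a minimizing configuration has its coordinates in a $q$-tower over $\mathbb Q(\mathbf c,\boldsymbol\ell)$. The same is true when (1) is executed over any real closed field.

Fix $k$ and an integer $b\ge1$, and divide $\mathcal B$ into closed cubes of side $2^{-b}$. For one such cube $Q$, let

$$
Y=\{y:\ \exists\,\mathbf c\ \ \forall\,\boldsymbol\ell\in Q,\ \ \mathcal E_k(\mathbf c,\boldsymbol\ell)<y\},\qquad \eta=\inf Y\in[0,\infty]. \tag{4}
$$

*Step 1: $\eta>0$.* Suppose that $\eta=0$. Then the first-order sentence "every $y>0$ belongs to $Y$" holds in $\mathbb R$. By the Tarski–Seidenberg transfer principle [15, Thm. 2.80], it also holds in the real closed field of Puiseux series in a positive infinitesimal $\omega$. This field is valued by the order in $\omega$, and the residue of a bounded series is its constant term.

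Take $y=\omega$, and let $\mathbf c$ be a corresponding vector of series. Put $K=\mathbb Q(\mathbf c)$. Its residue field $K^\circ\subset\mathbb R$ is countable, so we can choose a real $\boldsymbol\ell\in Q$ that is algebraically independent over $K^\circ$.

There is now a configuration $\mathbf p$, with coordinates in a $q$-tower $T$ over $K(\boldsymbol\ell)$, such that $\|\mathbf D(\mathbf p)\|^2<\omega$. Translate it so that $\mathbf p_1=0$. Its edge lengths are bounded by a real number and $G$ is connected, so all its coordinates have residues. The configuration $\mathbf p^\circ$ is an exact realization of $\boldsymbol\ell$. By Lemma 1, its coordinates lie in the $q$-tower $T^\circ\subset\mathbb R$ over $K^\circ(\boldsymbol\ell)$. This contradicts hardness.

*Step 2: $\eta$ is not too small.* The graph of $\Phi$ is described by a fixed quantifier-free formula with integer coefficients. Introduce variables for $t$ and for the quantities in the first $k$ instances of (1). The inequality $\mathcal E_k<y$ becomes an existential formula with $O(k)$ variables and $O(k)$ polynomials of bounded degree and bounded coefficients. Membership in $Q$ is described with coefficients of $O(b)$ bits.

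Thus (4) has three quantifier blocks, and only the innermost one grows with $k$. By (F1), the set $Y$ is described by integer polynomials in $y$ whose coefficients have at most $bA^k$ bits. Here $A\ge2$ is independent of $k$, $b$ and $Q$.

If $\eta$ is finite, it is a boundary point of $Y$, and hence a root of one of these polynomials that is not identically zero. Since $\eta>0$, Cauchy's bound on nonzero roots gives

$$
\eta\ \ge\ \big(1+2^{bA^k}\big)^{-1}\ >\ 2^{-2bA^k}. \tag{5}
$$

This also holds if $\eta=\infty$.

*Step 3: few targets are approximated well.* Fix a real $\mathbf c$ and let

$$
S_k=\{\boldsymbol\ell:\ \mathcal E_k(\mathbf c,\boldsymbol\ell)<2^{-2bA^k}\}.
$$

By (5), $S_k$ contains none of the cubes. Apply (F1) to the formula $\mathcal E_k<y$, with free variables $(\mathbf c,\boldsymbol\ell,y)$, and substitute the values of $\mathbf c$ and $y$. This describes $S_k$ by the signs of polynomials in $\boldsymbol\ell$ whose degrees sum to at most $2^{O(k^2)}$, uniformly in $\mathbf c$ and $b$. Let $P$ be the product of those that are not identically zero.

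All the signs are constant on a cube that misses $\{P=0\}$. Such a cube is not contained in $S_k$, so it is disjoint from $S_k$. Every point of $S_k\cap\mathcal B$ is therefore within $\sqrt M\,2^{-b}$ of $\{P=0\}$. By (F2), there is a constant $A'>0$ such that

$$
\operatorname{vol}(S_k\cap\mathcal B)\le 2^{A'k^2-b}.
$$

For each $k$, choose $b=\lceil A'k^2+k+\log_2(1/\mu)\rceil$. The union of the sets $S_k\cap\mathcal B$ then has volume at most $\sum_k\mu2^{-k}=\mu$. Outside this union, the left side of (2) is at least $2^{-bA^k}$. Since $b\le(A'+3)4^k\log_2(1/\mu)$, inequality (2) holds with $C=4A(A'+3)$. Taking logarithms twice gives (3). ∎

**Remark 1:** Tuning rational gains to the target does not avoid the bound. There are only countably many root programs and rational memory vectors. For a given initial configuration, a single null set of $\boldsymbol\ell$ therefore serves for all degree-$q$ controllers with rational parameters. Outside it, each of them has $\tau(\varepsilon)=\Omega(\log\log(1/\varepsilon))$.

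**Remark 2:** Hardness is also necessary. If $G$ is not $q$-hard, the tower provides a root program, with constants in $K$, that computes a realization at an algebraically independent $\boldsymbol\ell$. The set on which this program succeeds is described by polynomials over $K$, so it contains a neighborhood of $\boldsymbol\ell$. On that neighborhood, a centralized controller of degree $q$ reaches the formation in one straight move.

### B. Hard Communication Graphs

For $n\ge4$, define a graph $G_n^{\mathcal D}$ with three parts:

- The *core* consists of agents $\mathbf o_1,\dots,\mathbf o_{(\mathcal D-1)n}$. Two of them are adjacent when their indices differ by at most $\mathcal D$.
- The *ring* is a cycle on further agents $\mathbf v_1,\dots,\mathbf v_n$.
- A *spoke* joins $\mathbf v_i$ to $\mathbf o_i$. If $\mathcal D=3$, a second spoke joins $\mathbf v_i$ to $\mathbf o_{n+i}$.

This graph has $N=\mathcal Dn$ nodes, $\mathcal DN-\binom{\mathcal D+1}{2}$ edges, and maximum degree at most $2\mathcal D+1$.

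We first count the complex positions of the ring around a fixed planar core. Complex coordinates and Bézout counts are standard tools for such problems; see [13], [14] for related realization counts. Identify the plane with $\mathbb C$ and put $g_i=\mathbf o_{i+1}-\mathbf o_i$, $w_i=\mathbf v_i-\mathbf o_i$ and $r_i=|w_i|^2$, with indices modulo $n$. Since $\bar w_i=r_i/w_i$, the squared length of the $i$-th ring edge is

$$
\psi_i(\mathbf w)=(g_i+w_{i+1}-w_i)\Big(\bar g_i+\frac{r_{i+1}}{w_{i+1}}-\frac{r_i}{w_i}\Big). \tag{6}
$$

**Lemma 3.** *Let $F\subset\mathbb C$ be a countable algebraically closed field containing all $g_i$, $\bar g_i$ and $r_i$. Suppose that, for every $i$,*

$$
r_i>0,\qquad g_i\ne0,\qquad g_{i-1}+g_i\ne0,\qquad g_{i-1}\bar g_i+r_i\ne0. \tag{7}
$$

*Regard $w_1,\dots,w_n$ as indeterminates. Then $\psi_1,\dots,\psi_n$ are algebraically independent over $F$, and*

$$
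[F(\mathbf w):F(\boldsymbol\psi)]=2^{n+1}-4 .
$$

*Proof.* Choose $\mathbf s\in\mathbb C^n$ algebraically independent over $F$. Clearing denominators in $\psi_i=s_i$ gives equations of bidegree $(2,2)$,

$$
(g_i+w_{i+1}-w_i)(\bar g_iw_iw_{i+1}+r_{i+1}w_i-r_iw_{i+1})-s_iw_iw_{i+1}=0, \tag{8}
$$

which we consider on $(\mathbb P^1)^n$.

A solution in $(\mathbb C^*)^n$ satisfies $\boldsymbol\psi(\mathbf w)=\mathbf s$, so its coordinates are algebraically independent over $F$. If such a solution exists, the $\psi_i$ are algebraically independent. Their Jacobian determinant is then a nonzero rational function over $F$, and all such solutions are simple. They correspond to the $F$-embeddings of $F(\mathbf w)$ into $\mathbb C$ that send $\boldsymbol\psi$ to $\mathbf s$, so their number is $[F(\mathbf w):F(\boldsymbol\psi)]$.

To find the other solutions, note that (8) gives

$$
\begin{aligned}
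w_i=0&\ \Rightarrow\ w_{i+1}\in\{0,-g_i\}, &\qquad w_i=\infty&\ \Rightarrow\ w_{i+1}\in\{\infty,-r_{i+1}/\bar g_i\},\\
w_{i+1}=0&\ \Rightarrow\ w_i\in\{0,g_i\}, &\qquad w_{i+1}=\infty&\ \Rightarrow\ w_i\in\{\infty,r_i/\bar g_i\}.
\end{aligned}
$$

Suppose that some but not all coordinates lie in $\mathbb C^*$. Take a maximal cyclic run $w_j,\dots,w_{j+a}$ of such coordinates. Then

$$
w_j\in\{-g_{j-1},\,-r_j/\bar g_{j-1}\},\qquad w_{j+a}\in\{g_{j+a},\,r_{j+a}/\bar g_{j+a}\}.
$$

The case $a=0$ is excluded by (7) and its complex conjugate. If $a\ge1$, the $a$ numbers $s_j,\dots,s_{j+a-1}$ lie in the field generated over $F$ by the $a-1$ interior coordinates of the run. This contradicts their independence. The only solutions outside $(\mathbb C^*)^n$ are therefore $(0,\dots,0)$ and $(\infty,\dots,\infty)$.

Both have multiplicity two. Put $\zeta_i=w_i/r_i$. At the origin, the linear part of (8) is $g_ir_ir_{i+1}(\zeta_i-\zeta_{i+1})$, so (8) determines $\zeta_{i+1}$ as a power series $\zeta_i+O(\zeta_i^2)$. Along this branch, (6) gives

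$$
\frac1{\zeta_{i+1}}-\frac1{\zeta_i}=\gamma_i+O(\zeta_i),\qquad \gamma_i=\frac{s_i}{g_i}-\bar g_i .
$$

Hence $\zeta_{i+1}=\zeta_i-\gamma_i\zeta_i^2+O(\zeta_i^3)$. Eliminating $\zeta_2,\dots,\zeta_n$ around the ring leaves

$$
\Big(\sum_i\gamma_i\Big)\zeta_1^2+O(\zeta_1^3)=0 .
$$

The sum is nonzero because $\mathbf s$ is independent over $F$, so the multiplicity is two. The substitution $w_i\mapsto r_i/w_i$ exchanges $g_i$ with $\bar g_i$ in (6) and gives the same conclusion at infinity.

The system thus has finitely many solutions. By the multihomogeneous Bézout theorem, their total multiplicity is the coefficient of $X_1\cdots X_n$ in $\prod_i(2X_i+2X_{i+1})$, which is $2^{n+1}$. Exactly $2^{n+1}-4$ solutions remain in $(\mathbb C^*)^n$. ∎

**Theorem 2.** *For $n\ge4$ and $\mathcal D\in\{2,3\}$, the graph $G_n^{\mathcal D}$ is minimally rigid. It is $q$-hard in $\mathbb R^{\mathcal D}$ whenever $2^{n-1}-1$ has a prime factor larger than $q$. In particular, it is $q$-hard whenever $n>q$.*

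*Proof.* *Rigidity.* Place the core so that any $\mathcal D+1$ consecutive agents are affinely independent, which makes the core infinitesimally rigid. If $\mathcal D=3$, also place $\mathbf o_{n+i}$ vertically above $\mathbf o_i$, which is compatible with this since $n\ge4$. In that case, put the ring in a horizontal plane and use the horizontal projections of the spokes.

An infinitesimal motion that fixes the core moves each $\mathbf v_i$ within the plane, perpendicular to its spoke. Choose the ring so that the spoke at $\mathbf v_1$ is parallel to $\mathbf v_1\mathbf v_2$, and no other incident pair of a spoke and a ring edge is parallel. The first ring edge forces $\dot{\mathbf v}_2=0$. The following edges force $\dot{\mathbf v}_3=\dots=\dot{\mathbf v}_n=\dot{\mathbf v}_1=0$. The edge count now gives minimal rigidity.

*Normalization.* Suppose that a realization of $\boldsymbol\ell$ has coordinates in a $q$-tower $T$ over $K(\boldsymbol\ell)$, with $K$ and $\boldsymbol\ell$ as in the definition of hardness. Let $\mathbf s$ consist of the ring entries of $\boldsymbol\ell$. Let $F\subset\mathbb C$ be the algebraic closure of the field generated by $K$ and the other entries. Then $\mathbf s$ is algebraically independent over $F$, and $FT$ is a $q$-tower over $F(\mathbf s)$.

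Any $\mathcal D+1$ consecutive core agents are affinely independent, since their Cayley–Menger determinant cannot vanish. Pass to the frame at $\mathbf o_1$ obtained by Gram–Schmidt from $\mathbf o_2-\mathbf o_1,\dots,\mathbf o_{\mathcal D+1}-\mathbf o_1$. The Gram–Schmidt coefficients lie in $F$, so all new coordinates lie in $FT$.

The core coordinates lie in $F$, because they are found by successive intersections of circles or spheres. Those not forced to vanish by the choice of frame are as numerous as the core edges, and they determine the core lengths. Together with the squared spoke lengths, they therefore form a transcendence basis $\boldsymbol\xi$ of $F$ over $K$.

*The plane.* Conditions (7) follow from the independence of $\boldsymbol\xi$. Since $\mathbf s=\boldsymbol\psi(\mathbf w)$, the $w_i\in FT$ are algebraically independent over $F$. By Lemma 3, the intermediate field $F(\mathbf w)$ has degree $4(2^{n-1}-1)$ over $F(\mathbf s)$. This degree has a prime factor above $q$, a contradiction.

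*Space.* We specialize to the planar case. Assign rational values to $\boldsymbol\xi$ so that $\mathbf o_1,\dots,\mathbf o_n$ lie in the horizontal coordinate plane and $\mathbf o_{n+i}=\mathbf o_i+(0,0,1)$. Give the two spokes at $\mathbf v_i$ the squared lengths $r_i$ and $r_i+1$, and choose all values so that (7) holds.

Let $F_0\subset\mathbb C$ be the algebraic closure of $K$. By the extension theorem for places [17, Ch. VII, §3], the evaluation map $F_0[\boldsymbol\xi]\to F_0$ extends to the residue map of a valuation on $F$, with $F^\circ=F_0$.

In the original realization, the two spokes confine $\mathbf v_i$ to a circle. Its center $\mathbf p_i$ and squared radius $\rho_i$ are rational functions of $\boldsymbol\xi$, with powers of $\|\mathbf o_{n+i}-\mathbf o_i\|^2$ as denominators. Their residues are $\mathbf o_i^\circ$ and $r_i$.

Apply Gram–Schmidt to $\mathbf o_{n+i}-\mathbf o_i$, $(1,0,0)$ and $(0,1,0)$, and let $\mathbf a_i,\mathbf b_i\in F^3$ be the last two unit vectors. Every denominator and radicand in this process is a unit of the valuation ring. After a choice of signs, $\mathbf a_i^\circ=(1,0,0)$ and $\mathbf b_i^\circ=(0,1,0)$. Define $w_i\in FT$ by

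$$
\mathbf v_i=\mathbf p_i+(\operatorname{Re}w_i)\,\mathbf a_i+(\operatorname{Im}w_i)\,\mathbf b_i .
$$

Using $\bar w_i=\rho_i/w_i$, we obtain $s_i=\Psi_i(\mathbf w)$ for a Laurent polynomial $\Psi_i$ over $F$. Its coefficients have nonnegative valuation, and their residues are the coefficients of the planar expression (6).

Again $\mathbf w$ is algebraically independent over $F$. Extend the valuation to $F(\mathbf w)$ by assigning to a polynomial the least valuation of its coefficients, and then extend it to $FT$. The residues $\mathbf w^\circ$ are algebraically independent over $F_0$. By Lemma 3, so are $\mathbf s^\circ=\boldsymbol\psi(\mathbf w^\circ)$. Lemma 1 shows that $(FT)^\circ$ is a $q$-tower over $F_0(\mathbf s^\circ)$. It contains $F_0(\mathbf w^\circ)$, whose degree is $4(2^{n-1}-1)$. This is the same contradiction.

*The case $n>q$.* By the Bang–Zsigmondy theorem [18], for every $m\ge2$ other than $6$ there is a prime modulo which $2$ has order $m$. This prime divides $2^m-1$ and exceeds $m$. For $m=6$, the prime $7$ has both of these last properties. Take $m=n-1$. ∎

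**Remark 3:** Small teams already suffice. Along a straight motion, $\mathbf z$ is cubic in time, so the relative-threshold controllers of [5] have degree six. Theorems 1 and 2 apply to them with eight planar agents, since $2^3-1=7$. With 64 planar agents, they apply to every controller of degree below the prime $2^{31}-1$.

### C. A Matching Protocol

The upper bound uses the Gauss–Newton method with conjugate gradients [19]. Both are classical, and we verify that they fit the model of Section III. Unlike the controller of [1], this protocol exchanges scalar messages and uses a rooted spanning tree stored in the initial registers.

The protocol proceeds in rounds. While at rest, the agents compute

$$
\mathbf u=-\tfrac12\mathbf R(\mathbf x)^{+}\mathbf D(\mathbf x), \tag{9}
$$

where $+$ denotes the pseudoinverse. They apply this input for one time unit and then stop.

**Theorem 3.** *These rounds can be implemented by a distributed semialgebraic protocol that uses only arithmetic, comparisons, and relative positions in each agent's own frame. A round takes $O(N^2)$ events and changes each input at most twice.*

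*Let $\mathbf x^*$ be an infinitesimally rigid realization, and let $\varsigma$ be the smallest positive singular value of $\mathbf R(\mathbf x^*)$. From every initial configuration sufficiently close to $\mathbf x^*$, the error after $j$ rounds satisfies*

$$
\|\mathbf D\|\le\frac{\varsigma^2}{2N}\,2^{-2^j}. \tag{10}
$$

*If all pairwise distances in $\mathbf x^*$ exceed $\delta_{\min}$, the neighborhood can be chosen so that they do so at all times.*

*Proof.* Apply conjugate gradients, starting from zero, to $\mathbf R^\top\mathbf R\,\mathbf u=-\mathbf z/2$. The iterates remain in the range of $\mathbf R^\top\mathbf R$, where this matrix is positive definite. The method therefore terminates at (9) within $\mathcal DN$ iterations.

Each agent stores its blocks of the iterate, residual and search direction in its own frame. An iteration needs a constant number of inner products and one product

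$$
(\mathbf R^\top\mathbf R\mathbf y)_i=\sum_{j\in\mathcal N_i}(\mathbf x_i-\mathbf x_j)\big[(\mathbf x_i-\mathbf x_j)^\top\mathbf y_i+(\mathbf x_j-\mathbf x_i)^\top\mathbf y_j\big].
$$

The second term in brackets is a frame-independent scalar sent by agent $j$. Each inner product is a sum of frame-independent local terms, which is collected and broadcast along the tree. An iteration thus takes $O(N)$ events.

For convergence, write

$$
\mathbf D(\mathbf x+\mathbf y)=\mathbf D(\mathbf x)+2\mathbf R(\mathbf x)\mathbf y+\boldsymbol\Gamma(\mathbf y),\qquad \Gamma_{ij}(\mathbf y)=\|\mathbf y_i-\mathbf y_j\|^2,
$$

and note that $\|\boldsymbol\Gamma(\mathbf y)\|\le N\|\mathbf y\|^2$. Let $\mathcal O$ be the set of configurations congruent to $\mathbf x^*$, and let $\mathbf x-\mathbf a$ be a point of $\mathcal O$ nearest to $\mathbf x$. By infinitesimal rigidity, $\mathbf a$ is orthogonal to $\ker\mathbf R(\mathbf x-\mathbf a)$. Hence $\|\mathbf D(\mathbf x)\|\ge2\varsigma\|\mathbf a\|-N\|\mathbf a\|^2$.

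The rank of $\mathbf R$ is maximal on $\mathcal O$, so it is constant nearby. There is therefore a $\rho>0$ such that $\|\mathbf a\|\le\rho$ implies

$$
\|\mathbf a\|\le\|\mathbf D\|/\varsigma,\qquad \|\mathbf R^+\|\le2/\varsigma,\qquad \|\mathbf u\|\le\|\mathbf D\|/\varsigma .
$$

Since $0=\mathbf D-2\mathbf R\mathbf a+\boldsymbol\Gamma(\mathbf a)$, we have

$$
\mathbf D(\mathbf x+\mathbf u)=-(\mathbf I-\mathbf R\mathbf R^+)\boldsymbol\Gamma(\mathbf a)+\boldsymbol\Gamma(\mathbf u),
\qquad
\|\mathbf D(\mathbf x+\mathbf u)\|\le\frac{2N}{\varsigma^2}\|\mathbf D(\mathbf x)\|^2 .
$$

Suppose that initially $\|\mathbf a\|\le\rho$ and $\|\mathbf D\|\le\min\{\varsigma\rho/2,\ \varsigma^2/(4N)\}$. The whole move then stays within $\|\mathbf a\|+\|\mathbf u\|\le\rho$ of $\mathcal O$, and the error is at least halved. Both conditions persist, and induction gives (10). Decreasing $\rho$ if necessary gives collision avoidance. ∎

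**Corollary 1.** *For every distributed semialgebraic protocol there is an $n_0$ such that the following holds on $G_n^{\mathcal D}$ for all $n\ge n_0$. For each choice of initial positions and registers, and almost every $\boldsymbol\ell$,*

$$
\tau(\varepsilon)=\Omega(\log\log(1/\varepsilon)).
$$

*For $n\ge4$, the protocol of Theorem 3 has $\tau(\varepsilon)=\Theta(\log\log(1/\varepsilon))$ for almost every feasible $\boldsymbol\ell$ and almost every initial configuration sufficiently close to a realization.*

*Proof.* The first claim follows from Lemma 2 and Theorems 1 and 2, by letting $\mu\to0$ and $L\to\infty$.

By minimal rigidity, the map from configurations to squared edge lengths has rank $M$ somewhere, so the feasible set has nonempty interior. By Sard's theorem, all realizations of almost every feasible $\boldsymbol\ell$ are infinitesimally rigid. Theorem 3 then gives the upper bound. That protocol extracts no roots, so the lower bound applies with $q=3$ and $n\ge4$. Fubini's theorem gives the stated order of the two "almost every" quantifiers. ∎

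## V. Comparison with Threshold Triggers

The relative-threshold triggers of [5] keep the held input close to the gradient law. Between events, they enforce

$$
\|\mathbf u+\alpha\mathbf z(\mathbf x)\|\le\sigma\alpha\|\mathbf z(\mathbf x)\|,\qquad \alpha>0,\quad 0<\sigma<1. \tag{11}
$$

The thresholds of [1] imply the same inequality. There, the nominal input is $\mathbf u=-\alpha\mathbf z(\mathbf x+\mathbf e)$, where $\mathbf e_i$ is agent $i$'s last sampled position minus its current position. Put $\delta_{ij}=\|\mathbf x_i-\mathbf x_j\|$ and

$$
\chi_i(\beta)=\beta\sum_{j\in\mathcal N_i}\delta_{ij}|D_{ij}|+\beta(1+\beta)\sum_{j\in\mathcal N_i}\delta_{ij}^3 .
$$

The parameter $\beta_i$ of [1] equals $\sigma_i\in(0,1)$ times the nonnegative solution of $\chi_i(\beta)=\|\mathbf z_i\|$. Agent $i$ resets $\mathbf e_i$ when $\|\mathbf e_i-\mathbf e_j\|\ge\theta_i\delta_{ij}$ for some neighbor $j$, where $\theta_i=\sqrt{1+\beta_i}-1\le\beta_i$.

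While no threshold is exceeded, the sampled squared distance on edge $(i,j)$ differs from the true one by at most $\beta_i\delta_{ij}^2$. Expanding $\mathbf z_i$ gives

$$
\|\mathbf z_i(\mathbf x+\mathbf e)-\mathbf z_i(\mathbf x)\|\le\chi_i(\beta_i)\le\sigma_i\|\mathbf z_i(\mathbf x)\|,
$$

so (11) holds with $\sigma=\max_i\sigma_i$.

**Proposition 1.** *Every execution that satisfies (11) between events and starts with $\mathbf z\ne0$ has*

$$
\tau(\varepsilon)\ge\frac{\log(1/\varepsilon)}{\log\frac{1+\sigma}{1-\sigma}}-O(1).
$$

*Proof.* On a holding interval, $\mathbf u$ is constant and $(1-\sigma)\alpha\|\mathbf z\|\le\|\mathbf u\|\le(1+\sigma)\alpha\|\mathbf z\|$. Thus $\|\mathbf z\|$ stays at least $(1-\sigma)/(1+\sigma)$ times its value at the start of the interval. When $\|\mathbf D\|\le1$, the edge lengths are bounded, so $\|\mathbf z\|=O(\|\mathbf D\|)$. The bound follows. ∎

Retuning these thresholds therefore cannot reduce the order below $\log(1/\varepsilon)$. Leaving the sector (11) lowers it to $\log\log(1/\varepsilon)$. By Corollary 1, no distributed semialgebraic protocol lowers it further on all rigid graphs.

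## VI. Discussion on Zeno Behavior

Inequality (2) holds along the entire line traced by each held input. This has the following consequence.

**Corollary 2.** *Consider a controller of degree $q\ge3$ on a $q$-hard graph. For each $\mathbf c$ and almost every $\boldsymbol\ell$, the formation is never reached after finitely many events. If it is reached in finite time, the execution is Zeno.*

*Proof.* Let $\mu\to0$ and $L\to\infty$ in Theorem 1. ∎

Thus the finite-time convergence obtained with continuous feedback in [6] has no Zeno-free counterpart, valid for all rigid graphs, among distributed semialgebraic protocols.

The particular trigger of [1] can also be Zeno for a simpler reason: it monitors $\mathbf e_i-\mathbf e_j$ but resets only $\mathbf e_i$. The Zeno exclusion left open in [1] therefore fails under its stated assumptions.

**Proposition 2.** *Consider the nominal closed loop of [1] with $N=2$, $\sigma_1<\sigma_2$ and $\mathbf e(0)=0$. If the initial distance exceeds the desired distance $\tilde\delta>0$, the events accumulate in finite time while the error stays bounded away from zero.*

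*Proof.* Let $\delta$ be the distance between the agents, and let $\vartheta_i(\delta)=\theta_i\delta$ be their thresholds. These functions are continuous, vanish at $\tilde\delta$, and satisfy $0<\vartheta_1<\vartheta_2$ for $\delta>\tilde\delta$.

While $\delta>\tilde\delta$, the agents move toward each other along a line. Their sampled distance is at least $\delta$, and $\|\mathbf e_1-\mathbf e_2\|=\|\mathbf e_1\|+\|\mathbf e_2\|$. Agent 1 triggers when this sum reaches $\vartheta_1$, and its reset strictly decreases the sum. Hence every holding interval has positive length, agent 2 never triggers again, and $\|\mathbf e_2\|\le\vartheta_1(\delta)$ throughout.

Since $\|\mathbf e_2\|$ is strictly increasing, $\delta$ stays bounded away from $\tilde\delta$. The closing speed is then bounded below by a positive constant, so the execution lasts only a finite time. Every holding interval ends with another event, so there are infinitely many events in that time. ∎

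## VII. Conclusions

We have shown that $\log\log(1/\varepsilon)$ is the optimal order of the number of events for distributed semialgebraic formation protocols. The lower bound holds on sufficiently large members of an explicit family of rigid graphs, for almost all desired distances. The matching protocol is local and uses scalar messages.

The results assume exact real arithmetic, and their constants depend on the graph. They do not cover agents that are given the exact coordinates of a realization, or triggers that use transcendental functions, such as exponentially decaying thresholds. Extending the lower bound to such triggers and finding the optimal dependence on $N$ remain open.

## References

[1] E. Psomiadis and P. Tsiotras, "Distributed event-triggered distance-based formation control for multi-agent systems," arXiv:2509.12390, 2025.

[2] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, 2007.

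[3] D. V. Dimarogonas, E. Frazzoli, and K. H. Johansson, "Distributed event-triggered control for multi-agent systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[4] L. Krick, M. E. Broucke, and B. A. Francis, "Stabilisation of infinitesimally rigid formations of multi-robot networks," *Int. J. Control*, vol. 82, 2009.

[5] Z. Sun, Q. Liu, N. Huang, C. Yu, and B. D. O. Anderson, "Cooperative event-based rigid formation control," arXiv:1901.03656, 2019.

[6] Z. Sun, S. Mou, M. Deghat, and B. D. O. Anderson, "Finite time distributed distance-constrained shape stabilization and flocking control for d-dimensional undirected rigid formations," *Int. J. Robust Nonlinear Control*, vol. 26, 2016.

[7] H. Yu and T. Chen, "On Zeno behavior in event-triggered finite-time consensus of multiagent systems," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[8] J. C. Owen and S. C. Power, "The non-solvability by radicals of generic 3-connected planar Laman graphs," *Trans. Amer. Math. Soc.*, vol. 359, 2007.

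[9] M. J. Bannister, W. E. Devanny, D. Eppstein, and M. T. Goodrich, "The Galois complexity of graph drawing," arXiv:1408.1422, 2014.

[10] J. Renegar, "On the worst-case arithmetic complexity of approximating zeros of polynomials," *J. Complexity*, vol. 3, 1987.

[11] N. H. Bshouty, Y. Mansour, B. Schieber, and P. Tiwari, "A tight bound for approximating the square root," *Inform. Process. Lett.*, vol. 63, 1997.

[12] C. Li and C. Yap, "A new constructive root bound for algebraic expressions," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2001.

[13] J. Capco, M. Gallet, G. Grasegger, C. Koutschan, N. Lubbes, and J. Schicho, "The number of realizations of a Laman graph," *SIAM J. Appl. Algebra Geom.*, vol. 2, 2018.

[14] N. Rojas and F. Thomas, "Closed-form solution to the position analysis of Watt–Baranov trusses using the bilateration method," *J. Mechanisms Robotics*, vol. 3, 2011.

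[15] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[16] R. Wongkew, "Volumes of tubular neighbourhoods of real algebraic varieties," *Pacific J. Math.*, vol. 159, 1993.

[17] S. Lang, *Algebra*, rev. 3rd ed. Springer, 2002.

[18] K. Zsigmondy, "Zur Theorie der Potenzreste," *Monatsh. Math. Phys.*, vol. 3, 1892.

[19] M. R. Hestenes and E. Stiefel, "Methods of conjugate gradients for solving linear systems," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.
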